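# A Short Convergence Proof for the Asynchronous Network Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansoori and Wei proposed an asynchronous network Newton method and stated that it converges almost surely, linearly in expectation, and with a local quadratic phase in expectation. We give a short, self-contained analysis based on one deterministic fact: after a change of variable at each agent, the maximum norm of the error never increases, and it contracts once every agent has updated. The first two statements are obtained as printed. The third is false with its printed starting time, as an example shows. We prove it from a later starting time, for the same error sequence, stepsizes and constants, whenever the method does not terminate exactly at the optimum. It follows from a stronger linear inequality.

## I. Introduction

Network Newton methods minimize a penalized sum of local costs by truncating a series for the inverse Hessian, so that each agent needs only nearby information. Mokhtari, Ling and Ribeiro [5], [6] introduced the synchronous method and proved a linear rate and a phase of quadratic decrease. Mansoori and Wei [3] studied the version in which one random agent updates at a time, and later allowed nonuniform activation probabilities [4]. The main result of [3] has three parts: almost sure convergence (Theorem IV.7 there), a global linear rate (Theorem IV.8) and a quadratic phase (Theorem IV.15).

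The argument in [3] uses thirteen lemmas, seven of them quoted. It compares the weighted norms of successive iterations and derives a linear-quadratic recursion for the expected error. That derivation has a gap. The inequality $\mathbb E[X^2]\le n(\mathbb E X)^2$, valid for a nonnegative variable with $n$ equally likely outcomes, is applied in [3, Lemma IV.13] to a variable that depends on the whole activation history.

Our proof uses four short lemmas, all proved here. It needs no supermartingale theorem, no estimate between successive norms and no Lipschitz bound on the Hessian. A maximum-norm estimate shows that a run stays far from the optimum only if some agent is idle for a long time. Such runs contribute negligibly to the expected error, so it suffices to linearize at the optimum.

Our statement of the quadratic phase differs from the printed one in two ways.

1. **The starting time changes.** Section V shows that it must. Our starting time is not given in closed form. For stepsizes up to $1/2$ we show that, like the printed one, it is at most logarithmic in the initial optimality gap.
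2. **Exact finite termination is excluded.** Apart from a start at the optimum, this can occur only for nonquadratic costs with a stepsize above $1/2$. In that case we obtain the quadratic decrease at infinitely many iterations, rather than at all late ones.

Maximum-norm arguments for asynchronous iterations are classical [1], [2], and Wu, Liu, Magnússon and Johansson [8] use them for first-order methods on the same penalized problem. The matrix bounds in Lemma IV.1 come from [5]. The proof of Theorem IV.4 is that of [3], a standard coordinate descent argument (cf. [7]). The matrix $I-S^2$ and the one-step bound (10) also appear in [3]. To our knowledge, the change of variable in Lemma IV.2, the strict two-step bound in Lemma IV.5 and their use in Theorem IV.7 are new.

Sections II and III recall the problem and the method. Section IV contains the proofs, Section V the counterexample, and Section VI concluding remarks.

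**Basic Notation and Notions:** $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the semidefinite order, $\mathbf 1$ is the all-ones vector, and $\log^+u=\max\{\log u,0\}$. The matrix $\Phi^i$ is the projection onto coordinate $i$.

## II. Problem Formulation

As in [3], each of $n\ge2$ agents holds a scalar $x_i$. For a fixed $\alpha>0$, the agents minimize
$$F(x)=\tfrac12x^T(I-W)x+\alpha\sum_{i=1}^nf_i(x_i).$$

**Assumption 1 (Bounded Hessian).** Each $f_i$ is twice continuously differentiable, with $0<m\le f_i''\le M$.

**Assumption 2 (Lipschitz Hessian).** Each $f_i''$ is $L$-Lipschitz for some $L>0$.

**Assumption 3 (Consensus Matrix).** The matrix $W$ is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, and $0<\delta\le W_{ii}\le\Delta<1$.

Assumption 2 serves only to define the constants of [3]. We write $x^*$ for the minimizer, $F^*=F(x^*)$, $g=\nabla F$, $H=\nabla^2F$ and $y=x-x^*$.

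## III. Asynchronous Network Newton Method

Put $w_i=1-W_{ii}$ and split $H=D-B$, where $D$ is diagonal and
$$D_{ii}=2w_i+\alpha f_i''(x_i),\qquad B_{ii}=w_i,\qquad B_{ij}=W_{ij}\quad(j\ne i).$$
With $S=D^{-1/2}BD^{-1/2}$, the Hessian and its approximate inverse are
$$H=D^{1/2}(I-S)D^{1/2},\qquad \hat H^{-1}=D^{-1/2}(I+S)D^{-1/2}.\tag{1}$$
From any starting point $x(0)$, the method iterates
$$x(t+1)=x(t)-\varepsilon\,\Phi^{i_{t+1}}\hat H(t)^{-1}g(t).\tag{2}$$
The active agents $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,n\}$. An argument $t$ means evaluation at $x(t)$, and $\mathcal F_t$ is generated by $i_1,\dots,i_t$.

Let $V_0=F(x(0))-F^*$. We keep the constants of [3]:
$$\rho=\frac{2(1-\delta)}{2(1-\delta)+\alpha m},\qquad \lambda=\frac1{2(1-\delta)+\alpha M},\qquad \Lambda=\frac{1+\rho}{2(1-\Delta)+\alpha m},\qquad \beta=\frac{\alpha m\varepsilon(2\lambda^2-\varepsilon\Lambda^2)}{n\lambda}.$$

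Divide the iterations into consecutive *rounds*, each ending as soon as every agent has been active in it. The round lengths $\tau_1,\tau_2,\dots$ are independent and identically distributed, and a union bound gives
$$\mathbb P(\tau_1>t)\le n(1-1/n)^t.\tag{3}$$

## IV. Convergence Analysis

### A. Preliminaries

The definitions give
$$2w_i\le\rho D_{ii},\qquad (1+\rho)/\Lambda\le D_{ii}\le1/\lambda.\tag{4}$$

**Lemma IV.1.** *At every point, $0\preceq S\preceq\rho I$, $\ \alpha mI\preceq H\preceq\lambda^{-1}I$ and $\lambda I\preceq\hat H^{-1}\preceq\Lambda I$.*

*Proof.* The symmetric matrices $B$ and $2\operatorname{diag}(w)-B=I-W$ are diagonally dominant with nonnegative diagonals, hence positive semidefinite. Thus $0\preceq B\preceq\rho D$, which is the first claim. It follows that $\alpha mI\preceq H\preceq D$ and $D^{-1}\preceq\hat H^{-1}\preceq(1+\rho)D^{-1}$. Now apply (4). ∎

### B. Convergence of the Asynchronous Network Newton Algorithm

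We measure the error by
$$v_i=y_i+\frac{\alpha}{w_i}\bigl(f_i'(x_i)-f_i'(x_i^*)\bigr),\qquad U=\max_i|v_i|.$$
The quantity $v_i$ depends only on $x_i$ and vanishes at $x_i^*$. Its derivative $1+\alpha f_i''/w_i$ is bounded above and is at least $1/\sigma$, where
$$\sigma=\frac{1-\delta}{1-\delta+\alpha m}=\frac{\rho}{2-\rho}<\rho.$$
Hence $y_i=s_iv_i$ for some $s_i\in[0,\sigma]$, and $U$ and $\|y\|$ are within constant factors of each other.

**Lemma IV.2.** *Let $0<\varepsilon\le2(\lambda/\Lambda)^2$. There is $\mu\in(0,1)$ such that an update of any agent $i$, at any point, replaces $v_i$ by a value $v_i^+$ with $|v_i^+|\le\mu U$.*

*Proof.* Let $A$ be the row-stochastic matrix with $A_{ii}=0$ and $A_{ij}=W_{ij}/w_i$ for $j\ne i$. Put $h=D^{-1}g$ and $p_j=w_j/D_{jj}$. By (4), $p_j\le\rho/2=\sigma/(1+\sigma)$. Since $g(x^*)=0$, we have $h_j=p_j(v-Ay)_j$. Therefore, for every $j$,
$$|y_j-h_j|\le\bigl(|s_j-p_j|+p_j\sigma\bigr)U\le\max\{s_j,\ p_j(1+\sigma)\}\,U\le\sigma U.\tag{5}$$
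Since $B=\operatorname{diag}(w)(I+A)$,
$$[\hat H^{-1}g]_i=(1+p_i)h_i+p_i(Ah)_i=p_i(1+p_i)(v_i-\zeta),\qquad \zeta=\frac{p_i(Ay)_i+(A(y-h))_i}{1+p_i}.$$
The number $\zeta$ is a convex combination of the $y_j$ and the $y_j-h_j$, so $|\zeta|\le\sigma U$ by (5). The mean value theorem gives, for some $\xi$,
$$v_i^+=(1-\omega)v_i+\omega\zeta,\qquad \omega=\varepsilon(1+p_i)\frac{w_i+\alpha f_i''(\xi)}{D_{ii}}.$$
Thus $|v_i^+|\le(|1-\omega|+\sigma\omega)U$, and this factor is less than one for $0<\omega<2/(1+\sigma)$. By (4) and the stepsize bound,
$$\varepsilon\alpha m\lambda\le\omega\le\frac{\varepsilon\Lambda}{\lambda}\le\frac{2\lambda}{\Lambda}\le\frac2{1+\rho}<\frac2{1+\sigma}.$$
Take $\mu$ to be the maximum of the factor over $[\varepsilon\alpha m\lambda,\ 2/(1+\rho)]$. ∎

**Theorem IV.3.** *Let $0<\varepsilon\le2(\lambda/\Lambda)^2$. For every activation sequence, $U(t)$ is nonincreasing, and $U(t)\le\mu^kU(0)$ once $k$ rounds are complete. In particular, $x(t)\to x^*$ and $F(x(t))\to F^*$ almost surely.*

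*Proof.* An update changes only one $v_i$, so $U$ cannot increase by Lemma IV.2. During a round, every $|v_i|$ is reset to at most $\mu$ times the value of $U$ at the start of that round. By (3), all rounds are finite almost surely. ∎

**Theorem IV.4.** *If $0<\varepsilon<2(\lambda/\Lambda)^2$, then $0<\beta<1$ and*
$$\mathbb E[F(x(t))-F^*]\le(1-\beta)^tV_0.$$

*Proof.* We have $0<\varepsilon(2\lambda^2-\varepsilon\Lambda^2)\le\lambda^4/\Lambda^2\le\lambda^2$, so $0<\beta\le\alpha m\lambda/n<1$. Taylor's theorem and Lemma IV.1 give, with the right-hand sides evaluated at $x(t)$,
$$\mathbb E[F(x(t+1))\mid\mathcal F_t]\le F-\frac\varepsilon ng^T\hat H^{-1}g+\frac{\varepsilon^2}{2n\lambda}\|\hat H^{-1}g\|^2\le F-\frac{\beta}{2\alpha m}\|g\|^2.$$
Strong convexity gives $\|g\|^2\ge2\alpha m(F-F^*)$. Subtract $F^*$, take expectations and iterate. ∎

### C. Local Quadratic Rate of Convergence

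From now on we use the stepsize rule of [3],
$$0<\varepsilon<\min\{1,\ 2(\lambda/\Lambda)^2\}.\tag{6}$$
The error sequence studied there is
$$e_t=\mathbb E[N_t],\qquad N_t=\bigl\|D(t-1)^{1/2}(x(t)-x^*)\bigr\|.$$
With $\eta=1-\varepsilon+\varepsilon\rho^2\in(0,1)$, the associated constants are
$$\Gamma_1=\frac{n\alpha L\varepsilon\Lambda}{2\sqrt\lambda\,(2(1-\Delta)+\alpha m)},\qquad \Gamma_2=\Bigl(\frac{n-1+\eta^2}{n}\Bigr)^{1/2}<1,$$
$$\Gamma(t)=\Gamma_2\bigl(1+C_2(1-\beta)^{(t-2)/4}\bigr),\qquad C_2=\Bigl(\frac{\varepsilon\alpha L\Lambda}{2(1-\Delta)+\alpha m}\Bigr)^{1/2}\Bigl(\frac{2n^2V_0}{\lambda}\Bigr)^{1/4}.$$

A given agent is idle up to time $t$ with probability $(1-1/n)^t$. This gives the lower bound in
$$\sqrt{\alpha m}\,\max_i|y_i(0)|\,(1-1/n)^t\ \le\ e_t\ \le\ \Bigl(\frac{2V_0}{\alpha m\lambda}\Bigr)^{1/2}(1-\beta)^{t/2}.\tag{7}$$
The upper bound follows from Theorem IV.4, (4) and $\|y\|^2\le2(F-F^*)/(\alpha m)$.

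We linearize in the fixed coordinates $z=D(x^*)^{1/2}y$, using the matrices
$$R=I-S(x^*)^2,\qquad T_i=I-\varepsilon\Phi^iR.\tag{8}$$
By Lemma IV.1, $(1-\rho^2)I\preceq R\preceq I$.

**Lemma IV.5.** *There is $c>0$ such that, for all $z\in\mathbb R^n$,*
$$\frac1{n^2}\sum_{i,j}\bigl(\|T_jT_iz\|-\Gamma_2\|T_iz\|\bigr)\le-2c\|z\|.\tag{9}$$

*Proof.* The symmetric matrix $I-\varepsilon R$ has its eigenvalues in $(0,\eta]$. Hence, for every $u$,
$$\Bigl(\frac1n\sum_j\|T_ju\|\Bigr)^2\le\frac1n\sum_j\|T_ju\|^2=\frac{(n-1)\|u\|^2+\|(I-\varepsilon R)u\|^2}{n}\le\Gamma_2^2\|u\|^2.\tag{10}$$
Equality in the last step forces $u$ to lie in $E=\ker(I-\varepsilon R-\eta I)$. For $u\in E$, the map $T_j$ just multiplies $u_j$ by $\eta$. Equality in the first step then forces $|u_1|=\dots=|u_n|$.

By (10), the left side of (9) is nonpositive. Suppose it is zero, so that equality holds in (10) for each $u=T_iz$. Then the average $(I-\varepsilon R/n)z$ of these vectors lies in $E$. The matrix $I-\varepsilon R/n$ is invertible and commutes with $R$, so $z\in E$. The equal-modulus condition for $T_1z$ and $T_2z$ now gives $|z_j|=\eta|z_1|$ for all $j\neq1$, and $|z_1|=\eta|z_2|$. Hence $z=0$.

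The left side of (9) is therefore negative on the unit sphere. Compactness and homogeneity finish the proof. ∎

Fix a number $q_0$ with $1-1/n<q_0<1-\varepsilon/n$.

**Lemma IV.6.** *There is $r>0$, independent of $t$ and $x(0)$, such that whenever $U(t)\le r$,*
$$\mathbb E[N_{t+2}-\Gamma_2N_{t+1}\mid\mathcal F_t]\le-c\|z(t)\|,\qquad \mathbb E\bigl[\|z(t+1)\|\mid\mathcal F_t\bigr]\ge q_0\|z(t)\|.$$

*Proof.* Write $z=z(t)$. As $z\to0$, we have $g=H(x^*)y+o(\|z\|)$ and $D\to D(x^*)$. By (1),
$$D(x^*)^{1/2}\hat H^{-1}g=Rz+o(\|z\|).$$
Diagonal matrices commute with $\Phi^i$. So if agents $i$ and $j$ are the next two to update, then
$$z(t+1)=T_iz+o(\|z\|),\qquad N_{t+1}=\|T_iz\|+o(\|z\|),\qquad N_{t+2}=\|T_jT_iz\|+o(\|z\|).$$
The remainders depend only on $z$, $i$ and $j$. Averaging over $i,j$ and using (9) gives the first claim. The second follows from
$$\frac1n\sum_i\|T_iz\|\ge\|(I-\varepsilon R/n)z\|\ge(1-\varepsilon/n)\|z\|.\qquad∎$$

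We say that the method *terminates* from $x(0)$ if there is $k\ge0$ such that every activation sequence reaches $x^*$ exactly within $k$ rounds. The case $k=0$ is $x(0)=x^*$.

**Theorem IV.7.** *Assume (6), and suppose that the method does not terminate from $x(0)$. There is $t_0$ such that the following hold for all $t\ge t_0$.*

*(a) The expected error satisfies $e_{t+1}\le\Gamma_2e_t$.*

*(b) There is $\theta$ with $0<\theta<\frac{1-\Gamma(t)}{\Gamma_1\Gamma(t)}$ such that*
$$\theta\,\Gamma(t)\le e_t<\frac{\theta}{\theta\Gamma_1+1}.\tag{11}$$

*(c) For every $\theta>0$ satisfying (11), the decrease is quadratic. With $K=\Gamma_1+1/\theta$, we have $Ke_t<1$ and $e_{t+1}\le Ke_t^2$. Hence $Ke_{t+l}\le(Ke_t)^{2^l}$ if (11) holds at $t,\dots,t+l-1$.*

*If also $\varepsilon<\lambda/\Lambda$, which (6) implies when $\varepsilon\le1/2$, then the method terminates from no $x(0)\ne x^*$, and one can take $t_0=O(1+\log^+V_0)$ with a constant independent of $x(0)$.*

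*Proof.* (a) Let $k\ge0$ be the least integer with $\mu^kU(0)\le r$. Choose $q\in(1-1/n,\,q_0)$. By (3), $\kappa=\mathbb E[q^{-\tau_1}]$ is finite. Theorem IV.3 and Markov's inequality give
$$\mathbb P(U(t)>r)\le\mathbb P(\tau_1+\dots+\tau_k>t)\le\kappa^kq^t.\tag{12}$$
Since $U$ is nonincreasing, all $N_t$ and $\|z(t)\|$ are at most $CU(0)$, with $C$ independent of $x(0)$. Put
$$a_t=\mathbb E\bigl[\|z(t)\|\,1_{\{U(t)\le r\}}\bigr].$$
Splitting according to whether $U(t)\le r$ and applying Lemma IV.6, we obtain
$$e_{t+2}-\Gamma_2e_{t+1}\le-c\,a_t+CU(0)\kappa^kq^t.\tag{13}$$

Because $U(t)\le r$ implies $U(t+1)\le r$, Lemma IV.6 also gives $a_{t+1}\ge q_0a_t$. By hypothesis, some finite activation sequence completes $k$ rounds, say at time $s$, without reaching $x^*$. It has positive probability, so $a_s>0$. Thus $a_t\ge a_sq_0^{t-s}$ for $t\ge s$. Since $q<q_0$, the right side of (13) is eventually negative.

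(b) By (7) and the definition of $\Gamma(t)$, after $O(1+\log^+V_0)$ iterations we have
$$e_t>0,\qquad \Gamma(t)+\Gamma_1e_t<1.\tag{14}$$
Then $\theta=e_t/\Gamma(t)$ has the required properties.

(c) The right inequality in (11) says that $Ke_t<1$. The left inequality and (a) give
$$e_{t+1}\le\Gamma(t)e_t\le e_t^2/\theta\le Ke_t^2.$$

For the last assertion, let $\varepsilon<\lambda/\Lambda$. Lemma IV.1 gives $\|\hat H^{-1}g\|\le(\Lambda/\lambda)\|y\|$. So every step from a point other than $x^*$ is shorter than the distance to $x^*$, which rules out termination. The same bound and Jensen's inequality give
$$\mathbb E\bigl[\|y(t+1)\|\mid\mathcal F_t\bigr]\ge q_1\|y(t)\|,\qquad q_1=1-\frac{\varepsilon\Lambda}{n\lambda}>1-\frac1n.$$
With (12), this yields $a_t\ge U(0)(c'q_1^t-C\kappa^kq^t)$ for some $c'>0$ independent of $x(0)$. Choose $q$ to be smaller than $q_1$ as well. Then the right side of (13) is negative after $O(1+k)$ iterations. Finally, $k=O(1+\log^+V_0)$ because $U(0)^2=O(V_0)$. ∎

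**Remark 1 (the terminating case).** For quadratic costs the updates are exactly the maps $T_i$. These are invertible, since $\det T_i=1-\varepsilon R_{ii}>0$. Termination from $x(0)\ne x^*$ therefore requires nonquadratic costs and $\varepsilon>1/2$.

If it occurs, the proof of (b) is unchanged. The tail bound in (12) gives $e_t=O(q^t)$ for every $q\in(1-1/n,1)$. Since $\Gamma_2>1-1/n$ and $e_t>0$, inequality (a) holds for infinitely many $t$, and so does the one-step bound in (c). We do not prove them for all large $t$ in this case.

**Remark 2 (meaning of the quadratic phase).** The phase is not asymptotic superlinear convergence, which the lower bound in (7) rules out. In fact, (a) and (11) give $e_{t+1}<\theta\Gamma_2\le\theta\Gamma(t+1)$. So after $t_0$ the error leaves each window (11) in one step.

## V. A Counterexample to the Printed Starting Time

Theorem IV.15 of [3] asserts the existence of $\theta$ satisfying (11) for every
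$$t>2+\frac{4\ln\frac{1-\Gamma_2}{C_2\Gamma_2}}{\ln(1-\beta)},\tag{15}$$
that is, as soon as $\Gamma(t)<1$. This can fail for arbitrarily many iterations.

**Proposition V.1.** *For every $J\ge2$ there is an instance satisfying Assumptions 1–3 and (6), with $x(0)=0\ne x^*$ and $\varepsilon<\lambda/\Lambda$, in which every $t\ge2$ satisfies (15), but no $\theta>0$ satisfies (11) at any $t\in\{2,\dots,J\}$.*

*Proof.* Condition (11) implies $\Gamma(t)+\Gamma_1e_t\le(1/\theta+\Gamma_1)e_t<1$. It therefore suffices to arrange
$$\Gamma(2)<1<\Gamma(t)+\Gamma_1e_t\qquad(2\le t\le J).\tag{16}$$
Take $n=2$, $\alpha=1$, all $W_{ij}=1/2$, and
$$f_1(u)=f_2(u)=(u-b)^2+\cos(u-b),\qquad b>0.$$
Then $m=L=1$, $M=3$, $\delta=\Delta=1/2$, $\lambda=1/4$ and $\Lambda=3/4$, so (6) reads $0<\varepsilon<2/9$. The minimizer is $b\mathbf 1$. The gap $V_0=2(b^2+\cos b-1)$ increases strictly from $0$ to $\infty$ with $b$.

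First set $\varepsilon=2/9$. Then $\beta=0$, so $\Gamma(t)=\Gamma_2(1+C_2)$ does not depend on $t$. It increases strictly with $b$ and equals one at some $b_0>0$. At $b_0$ the right inequalities in (16) hold, since an agent is idle with positive probability and hence $e_t>0$.

The finitely many quantities in (16) are continuous in $(b,\varepsilon)$. Taking $b$ slightly below $b_0$, and then $\varepsilon$ slightly below $2/9$, gives (16). ∎

## VI. Conclusion

In the variables $v_i$, the asynchronous network Newton method contracts the maximum norm of the error in every round. This gives convergence for every activation order in which all agents keep updating, and it reduces the local analysis in expectation to a linear calculation at the optimum. Our argument uses scalar local variables, as do the theorems of [3]. It leaves open a closed form for $t_0$, and whether Theorem IV.7(a) holds at all late iterations in the terminating case.
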